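# SHARP LIMITS OF THE EQUIVALENT COST FUNCTIONAL METHOD FOR UNCERTAIN WEIGHTS AND NONLINEAR COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu's equivalent cost functional method adds an Itô identity to an indefinite stochastic linear quadratic (LQ) cost in order to make its integrands convex. We determine how much is lost when one identity must serve many problems. From a uniformly convex LQ cost in state dimension $n$, subtract $\theta$ times an arbitrary adapted state weight with values in a given bounded set of nonnegative matrices. If all these costs are convex for $\theta<\theta_*$, then one adapted identity, possibly with unbounded coefficients, works for all of them whenever $\theta<\theta_*/\kappa_n$. Here $\kappa_n\sim n/(2\log n)$ is a Gaussian extremal constant, and it is best possible for every $n$. For deterministic data and deterministic identities, the best factor is exactly $n$. For concave nonlinear perturbations with bounded Hessians, in two classes of fully actuated systems, the best factor is again $\kappa_n$, even if every equivalent cost with convex integrands of quadratic growth is allowed.

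**Mathematics Subject Classification.** 93E20, 49N10, 52A21.

**Keywords and phrases.** Stochastic LQ problem, equivalent cost functional, common compensator, hidden convexity, stochastic Riccati equation.

## 1. Introduction

A stochastic LQ problem can be well posed although its weights are indefinite (Chen, Li and Zhou [5]). Yu [15] treated such problems by applying Itô's formula to $\langle P(t)x(t),x(t)\rangle$ and adding the resulting identity to the cost. The cost changes by a constant, while the new weights may satisfy the standard positivity conditions. Such a process $P$ is now called a compensator (Li, Wu and Yu [11]; see also [10]).

For a single LQ problem, the reach of this idea is essentially known. Du [7] related solvability of the Riccati equation to the existence of subsolutions. Sun, Li and Yong [12], for deterministic coefficients, and Sun, Xiong and Yong [13], for random ones, proved that uniform convexity makes the Riccati equation solvable. Its solution is a compensator, provided unbounded coefficients are admitted.

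The method offers more than the Riccati equation when one compensator serves many problems. In Examples 4.5 and 4.6 of [15], one deterministic function handles every random weight that obeys given bounds. The same requirement arises in the extension to nonlinear costs proposed in [15], since one $P$ must then handle the Hessians at all points. Bansil and Mészáros [2] have used transformations of this kind to give sufficient conditions for classical solvability of Hamilton–Jacobi–Bellman equations. Earlier, Dacorogna [6] characterized the convexity of certain scalar integrals with nonconvex integrands. We know of no result that measures the gap between convexity and the existence of a common compensator.

We determine this gap. The weights of a uniformly convex cost are lowered by $\theta H$, where $H$ is any adapted selection from a bounded set of nonnegative $n\times n$ matrices. Let $\theta_*$ be the threshold up to which all the resulting costs are convex.

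First, a common compensator exists for $\theta<\theta_*/\kappa_n$, where $\kappa_1=1$ and $\kappa_n\sim n/(2\log n)$. It may have unbounded drift and diffusion. The factor is independent of the horizon, the coefficients and the number of controls. It cannot be lowered for any $n$, even on $n$ independent copies of a scalar problem with negative control weight.

Second, when the data are deterministic and the compensator must be deterministic, the best factor is exactly $n$. It drops to $\kappa_n$ for systems without noise. Thus multiplicative noise can make random compensators better than deterministic ones by a factor of about $2\log n$.

Third, $\kappa_n$ is also the best factor for concave nonlinear perturbations with bounded Hessians, when the control matrices satisfy $D=I$, or $D=0$ and $B=I$. Here the lower bound covers every cost with convex integrands of quadratic growth that orders the controls as the given cost does. This is equivalence in the full sense of [15, Definition 4.1].

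Several tools are borrowed. John's ellipsoid [9] gives dimension-dependent bounds for common quadratic Lyapunov functions in Ando and Shih [1] and in Blondel, Nesterov and Theys [4]. Gaussian randomization of a dual solution is the technique of Ben-Tal and Nemirovski [3] for uncertain matrix inequalities. Lemma 3.1 uses a greedy selection in the manner of Dvoretzky and Rogers [8].

Section 2 sets up the problem. Section 3 constructs common compensators. Section 4 proves that the constants are optimal and treats nonlinear costs. Section 5 concludes.

## 2. Notations and problem formulation

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. All processes are progressively measurable, and inequalities between them hold almost everywhere. We write $\mathcal S^n$ and $\mathcal S^n_+$ for the symmetric and the nonnegative definite matrices, and $\|u\|^2=\mathbb E\int_0^T|u|^2dt$. The admissible controls form the space $\mathcal U$ of $\mathbb R^m$-valued processes with $\|u\|<\infty$. The measure $\nu$ is Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The letter $c$ denotes constants that may change from line to line.

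With bounded, possibly random coefficients and weights, consider
$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(0)=x_0\in\mathbb R^n,\tag{2.1}$$
$$J(u)=\tfrac12\mathbb E\Big[\int_0^T\big(\langle Rx,x\rangle+2\langle Su,x\rangle+\langle Nu,u\rangle\big)dt+\langle Qx(T),x(T)\rangle\Big].\tag{2.2}$$
When $x_0=0$, denote the state by $h^u$ and $2J(u)$ by $q(u)$. The following is assumed throughout.

**Assumption (UC).** There is $\delta>0$ such that $q(u)\ge\delta\|u\|^2$ for all $u\in\mathcal U$.

It implies $\mathbb E\int|h^u|^2d\nu\le c_0\,q(u)$ for some $c_0$.

Let $\bar\Theta$ be the set of bounded $\mathcal S^n$-valued processes with $dP=\Gamma dt+\Lambda dW$ and $\mathbb E\int_0^T(|\Gamma|+|\Lambda|^2)dt<\infty$. Yu's class $\Theta$ is the subset on which $\Gamma$ and $\Lambda$ are bounded. As in [15], put
$$R^P=R+\Gamma+PA+A^\top P+\Lambda C+C^\top\Lambda+C^\top PC,$$
$$S^P=S+PB+\Lambda D+C^\top PD,\qquad N^P=N+D^\top PD,\qquad Q^P=Q-P(T),$$
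and $w^P(t,x,u)=\langle R^Px,x\rangle+2\langle S^Pu,x\rangle+\langle N^Pu,u\rangle$.

We call $P\in\bar\Theta$ a *compensator* for $J$ if $w^P\ge0$, $Q^P\ge0$, and $N^P$ is uniformly positive definite. For $P\in\Theta$ this is the hypothesis of [15, Theorem 4.8].

**Lemma 2.1.** *If $P\in\bar\Theta$ and $w^P(t,x,u)\ge-c|x|^2$, then for every admissible pair*
$$2J(u)-\langle P(0)x_0,x_0\rangle=\mathbb E\Big[\int_0^Tw^P(t,x,u)\,dt+\langle Q^Px(T),x(T)\rangle\Big].$$

*Proof.* The drift of $\langle Px,x\rangle$ is $w^P-w^0$. Apply Itô's formula up to localizing times. Since $P$ is bounded and $\mathbb E\sup_t|x|^2<\infty$, we may pass to the limit by monotone convergence for $w^P+c|x|^2$ and by dominated convergence for the other terms. □

**Lemma 2.2** ([13, Section 6], [12]). *Under (UC), the Riccati equation $R^P=S^P(N^P)^{-1}(S^P)^\top$, $Q^P=0$ has a solution $P\in\bar\Theta$ with $N^P$ uniformly positive definite. In particular, $J$ has a compensator. If the coefficients and weights are deterministic, then $P$ is deterministic and belongs to $\Theta$.*

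It is remarked in [13] that the necessity of a compensator for solvability is unclear. In the class $\Theta$ it is not necessary, and this is why we use $\bar\Theta$.

**Example 2.3.** Let $n=m=1$, $T=2$, $dx=u\,dW$ and $\chi=\mathbf 1_{\{W(1)>0\}}$. Take $R=S=0$, $Q=3\chi$ and $N=1-3\chi\mathbf 1_{(1,2]}$. Then $q(u)=\|u\|^2+3\mathbb E[\chi\,h^u(1)^2]$, so (UC) holds.

Suppose $P\in\Theta$ is a compensator. From $\Gamma=R^P\ge0$ and $P(2)\le3\chi$ we get $P(1)\le3\chi$. From $N+P\ge0$ and continuity we get $P(1)\ge3\chi-1$. For $t<1$, on $\{|W(t)|\le\sqrt{1-t}\}$, each value of $\chi$ has conditional probability at least $\mathbb P(W(1)>1)$. For one of these values, $|P(1)-P(t)|\ge1$. As $t\uparrow1$, this contradicts $\mathbb E[|P(1)-P(t)|^2\mid\mathcal F_t]\le c(1-t)$.

We now introduce the families. For a nonempty bounded $K\subset\mathcal S^n_+$, define the seminorm $|x|_K$ by
$$|x|_K^2=\sup_{H\in K}\langle Hx,x\rangle .$$
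Let $H_1,H_2,\dots$ be uniformly bounded $\mathcal S^n_+$-valued processes, and let $\mathcal K(t)$ be the closure of $\{H_i(t):i\ge1\}$. For $\theta\ge0$ and a process $H$ with $H(t)\in\mathcal K(t)$, called a *selection*, set
$$J_{\theta,H}(u)=J(u)-\tfrac\theta2\,\mathbb E\int\langle Hx,x\rangle\,d\nu .$$
Thus $R$ becomes $R-\theta H$ and $Q$ becomes $Q-\theta H(T)$. We say that the *data are deterministic* if $A,B,C,D,R,S,N,Q$ and the $H_i$ are. Selections may still be random.

A *common compensator* is a compensator for every $J_{\theta,H}$. Equivalently, $N^P$ is uniformly positive definite and, for all $x,u$,
$$w^P(t,x,u)\ge\theta|x|^2_{\mathcal K(t)},\qquad\langle Q^Px,x\rangle\ge\theta|x|^2_{\mathcal K(T)}.\tag{2.3}$$

**Definition 2.4.** We denote by $\theta_*$, $\theta_a$ and $\theta_d$ the suprema of those $\theta\ge0$ for which, respectively:

- every $J_{\theta,H}$ is convex;
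- there is a common compensator in $\bar\Theta$;
- there is a deterministic common compensator in $\Theta$.

Given $u$, selecting the first $H_i$ with $\langle H_ih^u,h^u\rangle\ge(1-\varepsilon)|h^u|^2_{\mathcal K}$ shows that $1/\theta_*$ is the best constant in
$$\mathbb E\int|h^u|^2_{\mathcal K}\,d\nu\le\theta_*^{-1}q(u),\qquad u\in\mathcal U.\tag{2.4}$$
Hence $\theta_*>0$. For $\theta<\theta_*$ every $J_{\theta,H}$ is uniformly convex, so it has a unique minimizer and a compensator of its own. Lemma 2.1 gives $\theta_d\le\theta_a\le\theta_*$.

Finally, let $g$ be a standard Gaussian vector in $\mathbb R^n$, and define
$$\alpha(K)=\min\{\operatorname{tr}M: M\ge H\text{ for all }H\in K\},\qquad\gamma(K)=\mathbb E_g|g|_K^2,$$
$$\kappa_n=\sup_{K\ne\{0\}}\frac{\alpha(K)}{\gamma(K)}.\tag{2.5}$$
Finite sets suffice in (2.5), because passing to an $\varepsilon$-net of $K$ lowers $\alpha$ by at most $n\varepsilon$ and does not raise $\gamma$.

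## 3. Results on common compensators

We first estimate $\kappa_n$. Put $\gamma_k=\mathbb E_g\max_{i\le k}g_i^2$, and recall that $\gamma_k\sim2\log k$.

**Lemma 3.1.** *For $1\le k\le n$,*
$$n/\gamma_n\le\kappa_n\le\big(\sqrt{k-1}+\sqrt{n/\gamma_k}\,\big)^2 .$$
*In particular $\kappa_1=1$, $1<\kappa_n\le n$ for $n\ge2$, and $\kappa_n\sim n/(2\log n)$.*

*Proof.* The set $K=\{e_ie_i^\top:i\le n\}$ has $\alpha=n$ and $\gamma=\gamma_n$, which gives the lower bound.

For a general $K$, write $|x|_K=\max_{z\in Z}\langle z,x\rangle$ with $Z$ compact and symmetric. Choose successively $z_j\in Z$ at maximal distance $d_j$ from the span of $z_1,\dots,z_{j-1}$. Then $d_1\ge d_2\ge\cdots$. If $\Pi$ is the orthogonal projection onto the span of $z_1,\dots,z_{k-1}$, then for $0<s<1$
$$|x|_K^2\le\big(d_1|\Pi x|+d_k|x-\Pi x|\big)^2\le\frac{d_1^2}{s}|\Pi x|^2+\frac{d_k^2}{1-s}|x-\Pi x|^2 .$$
Taking the trace and optimizing over $s$ gives $\alpha(K)\le(d_1\sqrt{k-1}+d_k\sqrt n)^2$.

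Given its predecessors, $\langle z_j,g\rangle$ is Gaussian with variance $d_j^2\ge d_k^2$ for $j\le k$. Among intervals of a given length, the centred one has the largest Gaussian measure. Conditioning successively, we obtain
$$\mathbb P\big(|g|_K\le t\big)\le\mathbb P\big(\max_{j\le k}|\langle z_j,g\rangle|\le t\big)\le\mathbb P\big(d_k|g_1|\le t\big)^k .$$
Therefore $\gamma(K)\ge d_k^2\gamma_k$, and in the same way $\gamma(K)\ge d_1^2$. This proves the upper bound. Take $k=1$ for $\kappa_n\le n$, and $k=\lceil n/\log^2n\rceil$ for the asymptotics. □

The next lemma replaces the whole family by one weight.

**Lemma 3.2.** *For every $\beta>\kappa_n/\theta_*$ there is a bounded process $M$, with $M\ge H_i$ for all $i$, such that*
$$\mathbb E\int\langle Mh^u,h^u\rangle\,d\nu\le\beta\,q(u),\qquad u\in\mathcal U.\tag{3.1}$$

*Proof.* By scaling, assume $H_i\le I$. Fix $\varepsilon\in(0,1)$ with $\kappa_n(\theta_*^{-1}+4\varepsilon c_0)\le\beta$, and let $b=2n\kappa_n\varepsilon^{-2}+1$.

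*Step 1.* Let $K\subset\mathcal S^n_+$ consist of matrices $H\le I$, and let $\Sigma\in\mathcal S^n_+$. We claim that some rational matrix $M$ dominates $K$ and satisfies
$$\operatorname{tr}M\le b,\qquad\operatorname{tr}(M\Sigma)\le\kappa_n\big(\mathbb E_g|\Sigma^{1/2}g|_K^2+4\varepsilon\operatorname{tr}\Sigma\big).\tag{3.2}$$
If $\Sigma=0$, take $M=I$. Otherwise normalize $\operatorname{tr}\Sigma=1$ and put $\Sigma_\varepsilon=\Sigma+\varepsilon^2I/n$. Applying (2.5) to $\Sigma_\varepsilon^{1/2}K\Sigma_\varepsilon^{1/2}$ gives $M$ dominating $K$ with
$$\operatorname{tr}(M\Sigma_\varepsilon)\le\kappa_n\,\mathbb E_g|\Sigma_\varepsilon^{1/2}g|_K^2 .$$
The expectation is at most $2$, so $\operatorname{tr}M\le b-1$. The vector $\Sigma_\varepsilon^{1/2}g$ has the law of $\Sigma^{1/2}g+\varepsilon n^{-1/2}g'$, where $g'$ is an independent copy of $g$. By Minkowski's inequality, the expectation is therefore also at most $\mathbb E_g|\Sigma^{1/2}g|_K^2+3\varepsilon$. A slightly larger rational matrix satisfies (3.2).

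*Step 2.* Let $\mathcal M$ be the set of processes $M$ with $M\ge H_i$ for all $i$ and $\operatorname{tr}M\le b$. It is convex and weak-star compact in $L^\infty(\nu\otimes\mathbb P)$. The function
$$F_u(M)=\beta q(u)-\mathbb E\int\langle Mh^u,h^u\rangle\,d\nu$$
is affine and weak-star continuous on $\mathcal M$.

Given $u_1,\dots,u_r$, put $\Sigma(t)=\sum_jh^{u_j}(t)h^{u_j}(t)^\top$. Let $M(t)$ be the first rational matrix, in a fixed enumeration, that satisfies Step 1 for $\mathcal K(t)$ and $\Sigma(t)$. Then $M\in\mathcal M$. Apply (2.4) to $\sum_j\xi_ju_j$ and average over a standard Gaussian $\xi\in\mathbb R^r$. This gives
$$\mathbb E\int\mathbb E_g|\Sigma^{1/2}g|^2_{\mathcal K}\,d\nu\le\theta_*^{-1}\sum_jq(u_j).$$
Also $\mathbb E\int\operatorname{tr}\Sigma\,d\nu\le c_0\sum_jq(u_j)$. By (3.2), $\sum_jF_{u_j}(M)\ge0$.

*Step 3.* Suppose the compact convex set $\{(F_{u_j}(M))_{j\le r}:M\in\mathcal M\}$ did not meet $[0,\infty)^r$. Separation would give $p_j\ge0$ with $\sum_jp_jF_{u_j}<0$ on $\mathcal M$. This contradicts Step 2 for the controls $\sqrt{p_j}\,u_j$. So the closed sets $\{F_u\ge0\}$ have the finite intersection property, and by compactness they have a common point. □

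**Theorem 3.3.** *Let (UC) hold.*

(i) *We have $\theta_*/\kappa_n\le\theta_a\le\theta_*$.*

(ii) *If the data are deterministic, then $\theta_d\ge\theta_*/n$.*

(iii) *If the data are deterministic and $C=D=0$, then $\theta_d\ge\theta_*/\kappa_n$.*

*Proof.* Suppose a bounded $M$ dominates all $H_i$ and satisfies (3.1), and let $\theta\beta<1$. Then $J_{\theta,M}$, defined by the same formula as $J_{\theta,H}$, is uniformly convex. By Lemma 2.2 it has a compensator $P$, and $P$ satisfies (2.3) because $M\ge H_i$. If the data and $M$ are deterministic, then $P$ is deterministic and lies in $\Theta$. Part (i) now follows from Lemma 3.2.

For (ii), John's theorem [9] states that every norm on a space of dimension at most $n$ is within a factor $\sqrt n$ of a Euclidean norm. Apply it modulo the kernel of $|\cdot|_{\mathcal K(t)}$. For $\varepsilon>0$ we obtain a rational matrix with
$$|x|^2_{\mathcal K(t)}\le\langle M(t)x,x\rangle\le n|x|^2_{\mathcal K(t)}+\varepsilon|x|^2 .$$
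Choosing the first such matrix makes $M$ measurable. By (2.4), it satisfies (3.1) with $\beta=n/\theta_*+\varepsilon c_0$.

For (iii), take $M$ from Lemma 3.2. Deterministic controls have deterministic states, so $\mathbb EM$ satisfies (3.1) for them. Applying this inequality to each path of a general control and taking expectations gives (3.1) for $\mathbb EM$ on all of $\mathcal U$. □

**Remark 3.4.** The proofs are unchanged if the uncertain weight acts on a bounded linear image of $(x,u)$ in $\mathbb R^\ell$ (of $x$ alone at time $T$). The factors become $\kappa_\ell$ and $\ell$. Uncertain control and cross weights are therefore covered with $\ell=n+m$.

## 4. Limits of the equivalent cost functional method

### 4.1. Adapted compensators

In this subsection $m=n$, and $A,B,C,D,R,S,N,Q$ are scalar multiples of the identity. The problem thus consists of $n$ copies of a scalar one. We assume that $h^u\not\equiv0$ for some $u$, and put
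$$\mu=\inf_uq(u)/\|h^u\|^2\in(0,\infty).$$
Both quadratic forms split over the coordinates, so $\mu$ is also the infimum for the scalar problem. An example with negative control weight, taken from [15, Example 4.5], is
$$dx=u\,dW,\qquad2J(u)=\mathbb E\Big[\int_0^T(|x|^2-\lambda|u|^2)\,dt+|x(T)|^2\Big],\qquad0<\lambda<1.\tag{4.1}$$

For a compact set $K\ne\{0\}$ in $\mathcal S^n_+$ and a deterministic measurable family of orthogonal matrices $U(t)$, let
$$\mathcal K(t)=U(t)^\top KU(t)\quad(t<T),\qquad\mathcal K(T)=\{0\}.\tag{4.2}$$
The state only feels the time average of a rapidly rotating set. A compensator has to dominate it at every instant.

**Lemma 4.1.** (a) *For the family (4.2), $\theta_a\le n\mu/\alpha(K)$.*

(b) *Divide $[0,T]$ into $p$ equal intervals. Suppose that, for every $x$, the mean of $|U(t)x|_K^2$ over each interval is at most $\beta|x|^2$. Then*
$$\Big(\mathbb E\int_0^T|Uh^u|_K^2\,dt\Big)^{1/2}\le\sqrt\beta\,\|h^u\|+cp^{-1/2}\|u\|,\tag{4.3}$$
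*with $c$ independent of $p$, $U$ and $u$. Hence $\theta_*^{-1/2}\le(\beta/\mu)^{1/2}+c(\delta p)^{-1/2}$.*

*Proof.* (a) Let $P$ satisfy (2.3). Let $v$ be a scalar control with scalar state $\eta$, $\eta(0)=0$. The control $ve$, $e\in\mathbb R^n$, has state $\eta e$. The quadratic form $e\mapsto w^P(t,\eta e,ve)$ dominates $\theta\eta^2|U(t)e|_K^2$, so its trace is at least $\theta\eta^2\alpha(K)$. By Lemma 2.1 and $Q^P\ge0$,
$$n\,q(ve_1)=\sum_iq(ve_i)\ge\theta\,\alpha(K)\,\|\eta\|^2 .$$
Take the infimum over $v$.

(b) Let $\bar h$ be $h=h^u$ frozen at the left endpoint of each interval. For $t$ in an interval $\Delta$, equation (2.1) gives $\mathbb E|h(t)-\bar h(t)|^2\le c\,\mathbb E\int_\Delta(|h|^2+|u|^2)ds$. Hence $\|h-\bar h\|\le cp^{-1/2}\|u\|$. The hypothesis gives $\mathbb E\int_0^T|U\bar h|_K^2dt\le\beta\|\bar h\|^2$, and (4.3) follows from the triangle inequality. The last assertion follows from (2.4). □

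**Theorem 4.2.** *For every problem of the above form and every $\varepsilon>0$, there is a deterministic, piecewise constant family of finite sets $\mathcal K(t)$ such that*
$$0<\theta_a<\infty,\qquad\theta_*\ge(\kappa_n-\varepsilon)\,\theta_a .$$
*Consequently, $\kappa_n$ cannot be lowered in parts (i) and (iii) of Theorem 3.3, for any $n$.*

*Proof.* Fix a compact $K\neq\{0\}$ and $\beta>\gamma(K)/n$. The Haar average of $|Ux|_K^2$ over the orthogonal group is $\gamma(K)|x|^2/n$. By the law of large numbers and equicontinuity on the unit sphere, there are orthogonal $U_1,\dots,U_r$ with
$$\frac1r\sum_j|U_jx|_K^2\le\beta|x|^2\qquad\text{for all }x.$$
On each of the $p$ intervals, let $U(t)$ take these values for equal times. Letting $p\to\infty$ and then $\beta\downarrow\gamma(K)/n$ in Lemma 4.1, we find piecewise constant $U$ with
$$\theta_*\ge(1-\varepsilon')\frac{n\mu}{\gamma(K)},\qquad\theta_a\le\frac{n\mu}{\alpha(K)},\tag{4.4}$$
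for any prescribed $\varepsilon'>0$. Theorem 3.3 gives $\theta_a>0$. Now choose a finite $K$ that is nearly extremal in (2.5). For part (iii), use $dx=u\,dt$, $2J=\|u\|^2$ and $\theta_d\le\theta_a$. □

The asymptotic loss does not depend on the time variation of $\mathcal K$.

**Example 4.3.** Let $n=2l$ and identify $\mathbb R^n$ with $\mathbb C^l$. Let $\Xi=\operatorname{diag}(\mathrm is_1,\dots,\mathrm is_l)$ with rationally independent $s_j$. Let $f_1,\dots,f_n$ be the real orthonormal basis formed by the discrete Fourier basis and its multiples by $\mathrm i$. Take the cost in (4.1), the system
$$dx=a\,\Xi x\,dt+u\,dW,$$
and the fixed set $\mathcal K(t)=K=\{f_if_i^\top:i\le n\}$ for $t<T$, with $\mathcal K(T)=\{0\}$. Note that $\alpha(K)=n$.

Put $U(t)=e^{at\Xi}$. The substitutions $x=Ux'$, $u=Uu'$ and $P'=U^\top PU$ turn this into (4.1)–(4.2) without changing the thresholds. By Weyl's equidistribution theorem, as $a\to\infty$ the mean of $|U(t)x|_K^2$ over any fixed interval converges, uniformly for $|x|=1$, to $\mathbb E\max_iX_i^2$. Here
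$$X_i=l^{-1/2}\sum_j|x_j|\cos(\varphi_j+\varphi_{ij}),$$
the $\varphi_j$ are independent and uniform on $[0,2\pi]$, and the $\varphi_{ij}$ are constants. Since $\mathbb Ee^{s\cos\varphi_j}\le e^{s^2/4}$, we have $\mathbb P(X_i^2>t)\le2e^{-nt/2}$. A union bound gives $\mathbb E\max_iX_i^2\le(2\log(2n)+2)/n$. Lemma 4.1 now yields
$$\liminf_{a\to\infty}\frac{\theta_*}{\theta_a}\ge\frac n{2\log(2n)+2}.$$

**Remark 4.4.** If the uncertain weights may be indefinite, no finite factor exists, already for $n=2$. Take $K=\{e_1e_1^\top,e_2e_2^\top\}$ and $\gamma_2/2<\beta<s<1$. Choose $U$ as in Theorem 4.2, and replace $\mathcal K(t)$ by $\{H-sI:H\in\mathcal K(t)\}$ for $t<T$. By (4.3),
$$\mathbb E\int_0^T\big(|Uh^u|_K^2-s|h^u|^2\big)dt\le c\|u\|^2/p,$$
so $\theta_*\to\infty$ as $p\to\infty$. The trace argument of Lemma 4.1(a) gives $\theta_a\le\mu/(1-s)$ for every $p$.

### 4.2. Deterministic compensators

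To reach the factor $n$ we use geometric Brownian motions with very different volatilities. They are nearly orthogonal in $L^2$, although one Brownian motion drives them all.

**Theorem 4.5.** *Let $T=1$, $\sigma>0$, $\sigma_i=i\sigma$, and consider*
$$dx_i=\big(-\tfrac12\sigma_i^2x_i+u_i\big)dt+\sigma_ix_i\,dW\quad(1\le i\le n),\qquad2J(u)=\|u\|^2 .$$
*Let $\mathcal K(t)=\{0\}$ for $t<1$ and $\mathcal K(1)=\{\xi\xi^\top:\xi\in\{-1,1\}^n\}$. Then*
$$\theta_*\ge(1+2n/\sigma^2)^{-1},\qquad\theta_d\le1/n .$$
*Consequently, the factor $n$ in Theorem 3.3(ii) cannot be lowered.*

*Proof.* Here $|x|_{\mathcal K(1)}=\sum_i|x_i|$. Put $\Phi_i(t,s)=\exp\{\sigma_i(W(t)-W(s))-\sigma_i^2(t-s)\}$. Then
$$h_i^u(1)=\int_0^1\Phi_i(1,s)u_i(s)\,ds,\qquad\mathbb E[\Phi_i(t,s)\Phi_j(t,s)]=e^{-(\sigma_i-\sigma_j)^2(t-s)/2}.$$
Since $\Phi_i(1,s)$ is independent of $\mathcal F_s$,
$$\mathbb E\Big(\sum_i\Phi_i(1,s)|u_i(s)|\Big)^2\le\big(1+ne^{-\sigma^2(1-s)/2}\big)\,\mathbb E|u(s)|^2 .$$
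The Minkowski and Cauchy–Schwarz inequalities give $\mathbb E|h^u(1)|^2_{\mathcal K(1)}\le(1+2n/\sigma^2)\|u\|^2$. This is the bound on $\theta_*$.

Let $P$ be a deterministic common compensator. By (2.3), $\langle Q^P\xi,\xi\rangle\ge\theta n^2$ for every sign vector $\xi$. Averaging over $\xi$ gives $\operatorname{tr}Q^P\ge\theta n^2$. The control $u(t)=\Phi_i(t,0)e_i$ has $\|u\|=1$ and $h^u(1)=\Phi_i(1,0)e_i$. Lemma 2.1 therefore gives $Q^P_{ii}\le1$ for each $i$. Hence $\theta\le1/n$. □

**Remark 4.6.** In this example Theorem 3.3(i) gives $\liminf_{\sigma\to\infty}\theta_a/\theta_d\ge n/\kappa_n$, and $n/\kappa_n\sim2\log n$. So random compensators can be much better than deterministic ones even when all the data are deterministic.

### 4.3. Nonlinear cost functionals

Let $V(t,x)$ be a possibly random function, of class $C^2$ in $x$, with $0\le V_{xx}\le cI$ and with $V(t,0)$ and $V_x(t,0)$ bounded. Fix $x_0$ and consider
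$$J_\theta^V(u)=J(u)-\theta\,\mathbb E\int V(t,x(t))\,\nu(dt).$$

Following [15, Definition 4.1], two functionals $J_1,J_2$ are *equivalent* if $J_1(u)<J_1(v)$ holds exactly when $J_2(u)<J_2(v)$. We call
$$\tilde J(u)=\mathbb E\Big[\int_0^T\tilde L(t,x,u)\,dt+\tilde G(x(T))\Big]$$
*pointwise convex* if the following conditions hold:

- $\tilde L$ is convex in $(x,u)$ and $\tilde G$ is convex, and both may be random;
- $|\tilde L|\le\rho(t)(1+|x|^2+|u|^2)$ and $|\tilde G|\le\rho(T)(1+|x|^2)$, where $\mathbb E\int\rho\,d\nu<\infty$;
- both terms are integrable along every admissible pair.

No smoothness is required. Let $\theta_c$ be the supremum of the $\theta$ for which $J^V_\theta$ is convex. Let $\theta_e$ be the supremum of those for which it is equivalent to a pointwise convex functional.

We attach to $V$ the *Hessian family* $H_i(t)=V_{xx}(t,a_i)$, where $(a_i)$ is dense in $\mathbb R^n$. The symbols $\theta_*$ and $\theta_a$ now refer to this family. Let $\mathcal U_0$ be the dense subspace of controls that vanish on some deterministic interval $[0,s]$ with $s>0$.

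**Lemma 4.7.** *Let $m=n$, and let either $D=I$, or $D=0$ and $B=I$. Then every $\mathbb R^n$-valued process is a limit in $\nu\otimes\mathbb P$-measure of admissible states.*

*Proof.* Bounded step processes $\eta=\sum_i\eta_i\mathbf 1_{(t_i,t_{i+1}]}$, with $\eta_i$ measurable for $\mathcal F_{t_i}$, are dense for this convergence. The atom at $T$ causes no difficulty, since $\mathcal F_{T-}=\mathcal F_T$. Fix such an $\eta$, with $|\eta|\le b$.

If $D=0$ and $B=I$, use the feedback $u=-Ax+j(\eta-x)$. On $(t_i,t_{i+1}]$,
$$\frac d{dt}\mathbb E|x-\eta_i|^2\le(c-2j)\,\mathbb E|x-\eta_i|^2+c .$$
By induction on $i$, $\mathbb E|x(t)-\eta(t)|^2\to0$ as $j\to\infty$ for every $t\in(0,T]$.

If $D=I$, refine the partition to mesh at most $\varepsilon$ and put $u=z-Cx$. Then $dx=((A-BC)x+Bz)dt+z\,dW$. On $(t_i,t_{i+1}]$ take
$$z=j\,(\eta_i-x(t_i))\,\mathbf 1_{(t_i,\tau_i]},$$
where $\tau_i$ is the minimum of $t_i+j^{-3/2}$ and the first time at which $j(W(t)-W(t_i))=1$. This control is admissible. The level is reached before the deadline with probability $\mathbb P(|g_1|>j^{-1/4})\to1$.

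Let $y(t)=x(t_i)+\int_{t_i}^tz\,dW$. On that event, $y=\eta_i$ on $[\tau_i,t_{i+1}]$. Gronwall's inequality gives
$$\sup_{[t_i,t_{i+1}]}|x-y|\le c\int_{t_i}^{t_{i+1}}(|y|+|z|)\,dt,$$
with $c$ independent of $j$ and $\varepsilon$. If $x(t_i)$ is bounded in probability as $j\to\infty$, then the integral over $[t_i,\tau_i]$ tends to zero in probability. Hence, with probability tending to one,
$$|x-\eta_i|\le(cb+1)\varepsilon\qquad\text{on }[t_i+j^{-3/2},t_{i+1}].$$
In particular $x(t_{i+1})$ is bounded in probability, and induction applies. Let $j\to\infty$ and then $\varepsilon\to0$. □

The next two lemmas show that the freedom in the notion of equivalence does not help. The first is the uniqueness argument of von Neumann and Morgenstern [14], with lotteries supplied by the filtration.

**Lemma 4.8.** *If $J_\theta^V$ is equivalent to a pointwise convex $\tilde J$, then $\tilde J=aJ_\theta^V+b$ on $\mathcal U_0$ for some $a>0$ and $b\in\mathbb R$.*

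*Proof.* Let $u,v$ vanish on $[0,s]$, and let $E\in\mathcal F_s$. The control $\mathbf 1_Eu+\mathbf 1_{E^c}v$ lies in $\mathcal U_0$. Its state, and hence each of its two random costs, is that of $u$ on $E$ and that of $v$ on $E^c$. Since $\mathcal F_s$ is atomless, Lyapunov's convexity theorem shows that
$$\{(J_\theta^V(u),\tilde J(u)):u\in\mathcal U_0\}\subset\mathbb R^2$$
is convex. By equivalence, this set is the graph of a strictly increasing function. It therefore lies on a line of positive slope. □

**Lemma 4.9.** *Let $dx=u\,dt$ and $2J=\|u\|^2$. Let $V$ be deterministic with $V(T,\cdot)=0$. If $J_\theta^V$ is equivalent to a pointwise convex functional, then the Hessian family has a common compensator at level $\theta$. Thus $\theta_e\le\theta_a$.*

*Proof.* By Lemma 4.8 we may assume $\tilde J=J_\theta^V$ on $\mathcal U_0$. We use only bounded deterministic controls, so we may replace $\tilde L$ and $\tilde G$ by their expectations. Put
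$$\ell=\tilde L-\tfrac12|u|^2+\theta V,\qquad\phi(t,y)=-\tilde G(y)-\int_t^T\ell(r,y,0)\,dr .$$
The function $\ell$ is convex in $x$. The function $\phi$ is continuous in $y$ and absolutely continuous in $t$.

For every Lipschitz path that equals $x_0$ near time $0$, we have $\int_0^T\ell(r,x,\dot x)dr+\tilde G(x(T))=0$. Stopping the path at time $t$ gives $\int_0^t\ell\,dr=\phi(t,x(t))$. Every point can be reached at every time $s>0$. Hence
$$\int_s^t\ell(r,x,\dot x)\,dr=\phi(t,x(t))-\phi(s,x(s))\tag{4.5}$$
for $0<s<t\le T$ and every Lipschitz path on $[s,t]$.

Write $\Delta_z\phi(t,y)=\phi(t,y+z)+\phi(t,y-z)-2\phi(t,y)$. Apply (4.5) to a path from $y'$ to $y$ and to its translates by $\pm z$. Convexity of $\ell$ in $x$ gives
$$\Delta_z\phi(t,y)\ge\Delta_z\phi(s,y').$$
Let $s\uparrow t$ and then exchange $y$ and $y'$. It follows that $\Delta_z\phi(t,y)$ does not depend on $y$. Every mollification of $\phi(t,\cdot)$ thus has constant Hessian, and so
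$$\phi(t,y)=\tfrac12\langle P(t)y,y\rangle+\text{(terms affine in }y).$$
The coefficients are fixed linear combinations of values of $\phi(t,\cdot)$. They are therefore absolutely continuous on $[0,T]$, and $P\in\bar\Theta$.

Differentiate (4.5) along the countably many affine paths with rational coefficients. For almost every $t$ we get $\ell=\phi_t+\langle\phi_y,u\rangle$ on a dense set of $(y,u)$, hence for all $(y,u)$. This says that
$$\tilde L(t,y,u)=\tfrac12w^P(t,y,u)-\theta V(t,y)+\text{(terms affine in }(y,u)).$$
Convexity of $\tilde L$ is the first inequality in (2.3). Convexity of $\tilde G=-\phi(T,\cdot)$ is the second. Finally, $N^P=I$. □

**Theorem 4.10.** (i) *Let (UC) hold, let $m=n$, and let either $D=I$, or $D=0$ and $B=I$. Then, for every $V$ as above,*
$$\theta_c/\kappa_n\le\theta_e\le\theta_c .$$

(ii) *For $dx=u\,dt$, $2J=\|u\|^2$ and every $\varepsilon>0$, there is a deterministic $V$ as above, smooth in $x$, such that*
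$$0<\theta_e<\infty,\qquad\theta_c\ge(\kappa_n-\varepsilon)\,\theta_e .$$

*Proof.* (i) Let $x^u$ be the state of $u$. The functional $J^V_\theta$ is convex if and only if
$$q(v)\ge\theta\,\mathbb E\int\langle V_{xx}(t,x^u)h^v,h^v\rangle\,d\nu\qquad\text{for all }u,v\in\mathcal U.$$
By Lemma 4.7 and dominated convergence, $x^u$ may be replaced here by an arbitrary process. Choosing at each point a nearly maximizing $a_i$ and comparing with (2.4), we obtain $\theta_c=\theta_*$.

If $P$ is a common compensator, then by (2.3) the functions
$$\tilde L=\tfrac12w^P-\theta V,\qquad\tilde G=\tfrac12\langle Q^Px,x\rangle-\theta V(T,x)$$
are convex. By Lemma 2.1 they define a pointwise convex functional equal to $J^V_\theta-\frac12\langle P(0)x_0,x_0\rangle$. Hence $\theta_e\ge\theta_a\ge\theta_c/\kappa_n$.

Conversely, if $J^V_\theta$ is equivalent to a pointwise convex functional, Lemma 4.8 makes it convex on $\mathcal U_0$. By continuity it is convex on $\mathcal U$. Thus $\theta_e\le\theta_c$.

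(ii) Let $K$ be finite and nearly extremal in (2.5). Choose a smooth curve $\Psi:\mathbb R\to\operatorname{conv}K$ that is constant near $-\infty$ and near $+\infty$, and that equals each element of $K$ on some open interval. For $s,\varepsilon'>0$, set
$$V_0(x)=\tfrac12\langle\Psi(s\log|x|)x,x\rangle+\tfrac{\varepsilon'}2|x|^2 .$$
This function is quadratic near the origin and smooth everywhere. As $s\to0$, its Hessian is $\Psi(s\log|x|)+\varepsilon'I+O(s)$, uniformly in $x$.

For small $s$, the closure $K'$ of the set of Hessians of $V_0$ therefore lies in $\mathcal S^n_+$. It contains $H+\varepsilon'I$ for every $H\in K$, and $|x|_{K'}^2\le|x|_K^2+2\varepsilon'|x|^2$. Thus
$$\alpha(K')\ge\alpha(K),\qquad\gamma(K')\le\gamma(K)+2n\varepsilon'.$$
Choose $U$ so that (4.4) holds for $K'$. Put $V(t,x)=V_0(U(t)x)$ for $t<T$ and $V(T,\cdot)=0$. The Hessian family of $V$ is (4.2) for $K'$. Part (i) and Lemma 4.9 give
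$$\theta_c=\theta_*\ge(1-\varepsilon')\frac{n\mu}{\gamma(K')},\qquad0<\theta_e\le\theta_a\le\frac{n\mu}{\alpha(K')}.$$
Taking $\varepsilon'$ small completes the proof. □

## 5. Conclusion

For one uniformly convex LQ problem, the equivalent cost functional method loses nothing once $\Theta$ is enlarged to $\bar\Theta$. When the state weights are lowered by an uncertain nonnegative amount, it loses at most the factor $\kappa_n\sim n/(2\log n)$, and this is sharp. The same is true for the concave nonlinear perturbations of Theorem 4.10. With deterministic data and deterministic compensators, the sharp factor is $n$.

Two questions remain. We do not know whether $\kappa_n=n/\gamma_n$ for every $n$. We also have not determined the best factor for deterministic data when random compensators are restricted to $\Theta$. Theorems 3.3 and 4.2 place it between $\kappa_n$ and $n$.
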